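# Asymptotically Efficient Adaptive Control of Linear Stochastic Systems with a Finite Parameter Space: Logarithmic and Sublogarithmic Loss

Claude

*Autonomous unpublished manuscript*

Abstract—**A linear plant is known to belong to a finite set, and only its output is observed. The candidates may be multivariable, unstable, nonminimum phase, and of different orders. The *loss* of a control scheme is the excess of its expected quadratic cost over the least cost attainable when the plant is known. We derive lower bounds on the loss and construct one scheme that attains them at every parameter value. For every centered noise density with four moments, the best coefficient of $\log n$ is the value of a deterministic input design problem. For Gaussian noise it is given by an $H_\infty$ norm. The logarithmic law itself, however, depends on the noise. For regular densities with tails $\exp(-|w|^p)$, $p>2$, the optimal loss is either bounded or of order $(\log n)^{2/p}$, and we determine the exact coefficient. For bounded noise the optimal loss is always bounded.**

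## I. Introduction

Suppose that a plant with input $u_t$ and output $y_t$ obeys

$$y_{t+1}=H_\theta z_t+D_\theta u_t+w_{t+1},\tag{1.1}$$

$$z_{t+1}=\Phi z_t+\Gamma u_t+\Lambda y_{t+1},\qquad z_0=0.\tag{1.2}$$

Here $z_t$ is the state of a known stable filter of past inputs and outputs, the $w_t$ are i.i.d. with density $f_\theta$, and $\theta$ is an unknown element of a finite set $\Theta$. Step $t$ costs $r_t=|y_{t+1}|_Q^2+|u_t|_R^2$, where $|x|_Q^2=x^TQx$. If $J_n^*(\theta)$ is the least expected cost of $n$ steps with $\theta$ known, the *loss* of a scheme is

$$L_n(\theta)=E_\theta\sum_{t<n}r_t-J_n^*(\theta).\tag{1.3}$$

Two plants can behave identically under the optimal regulator of the first, although the second could be regulated better. The controller must then perturb the plant to find out which one it faces. We ask how much this must cost, and what the perturbation should look like.

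Agrawal, Teneketzis, and Anantharam [1] answered this question for finite controlled Markov chains, building on Lai and Robbins [2]. There the optimal loss is either bounded or asymptotic to an explicit multiple of $\log n$. The finite-state theory was extended in [3]–[5]. Graves and Lai [6] allow general state spaces, but compare a prescribed family of uniformly recurrent control laws. These results do not cover (1.1), where controls and costs are unbounded and a wrong regulator can destabilize the plant.

For a finite set of linear-quadratic-Gaussian models, Kumar [7] established optimality in long-run average cost. Muehlebach, He, and Jordan [8] give upper bounds of order $\log n$ for finite model sets with observed state. Work on continuously parametrized plants includes efficient minimum-variance regulators [9], optimal orders of growth [10], [11], exact asymptotics of a particular scheme [12], and optimal excitation within an approximation of the loss [13]. To our knowledge, the optimal loss for a finite set of linear plants has not been determined, even for Gaussian noise.

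We determine it here. Let $\mathcal B(\theta)$ be the set of plants that imitate $\theta$ under its optimal regulator but have a smaller optimal cost. If $\mathcal B(\theta)$ is empty, bounded loss is attainable. Otherwise the answer is as follows.

| Noise density | Optimal loss |
|---|---|
| arbitrary, with four moments | $(c(\theta)+o(1))\log n$, see (3.2) |
| Gaussian | the same, with $c(\theta)>0$ given by the $H_\infty$ formula (3.5) |
| regular, with tails $\exp(-\lvert w\rvert^p)$, $p>2$ | order $(\log n)^{2/p}$, with best upper coefficient $c_p(\theta)$, see (3.4) |
| bounded support | bounded |

The third line has no counterpart in finite chains. A pulse of amplitude $A$ costs about $A^2$ and yields information about $A^p$, so information is cheaper in bulk. Our scheme then uses rare, growing bursts at randomized times. Ignorance of the horizon has a price in this regime: when $\mathcal B(\theta)$ has one element, it is an explicit factor between $1$ and $e$.

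The scheme is a certainty equivalence controller with forcing, in which each hypothesis has its own forcing signal, drawn in advance. Whether controllers of this general kind can be optimal for the loss criterion is a question raised in [1].

Several ingredients are borrowed. The change of measure comes from [2], and the classification of parameters and the growing likelihood threshold come from [1]. Trying regulators in a fixed order and sharing a state among predictors are devices of switching control [14], [15]. The open-loop representation of Section II-B is related to [16], and least-energy experiment design to [17]. A geometric schedule with a random phase is the classical strategy for online bidding [18].

Section II converts the problem into one about open-loop signals. Section III proves the lower bounds, and Section IV constructs a scheme that meets them.

## II. The Problem

### A. The System Model

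Put $A_\theta=\Phi+\Lambda H_\theta$ and $B_\theta=\Gamma+\Lambda D_\theta$. We assume throughout:

A1) $\Phi$ has spectral radius less than one, each pair $(A_\theta,B_\theta)$ is stabilizable, and $Q,R$ are positive definite.

A2) Each $f_\theta$ has mean zero and a finite fourth moment.

Any finite family of stabilizable ARMAX models with stably invertible noise polynomials and zero initial conditions has this form: let $z$ collect the states of all their one-step predictors. The same holds for state-space models in steady-state innovations form. Full state observation is the case $\Phi=0$, $\Gamma=0$, $\Lambda=\mathrm{Id}$.

A *control scheme* chooses $u_t$ as a measurable function of $y_1,\dots,y_t$ and of an auxiliary random element independent of the noise. As in [1], it is *uniformly good* if

$$L_n(\theta)=o(n^a)\qquad\text{for all }a>0,\ \theta\in\Theta.\tag{2.1}$$

The letter $C$ denotes finite constants that may change from line to line.

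The pair $(A_\theta,H_\theta)$ is detectable because $A_\theta-\Lambda H_\theta=\Phi$. Standard Riccati theory [19] therefore gives the following facts. The least expected cost of $k$ steps from state $z$ is $|z|^2_{P_{\theta,k}}+J_k^*(\theta)$. The matrices $P_{\theta,k}$ increase geometrically fast to a limit $P_\theta$, and $J_n^*(\theta)=n\mu(\theta)+O(1)$ for a constant $\mu(\theta)$. There are a gain $K_\theta$ and a positive definite $R_\theta$ such that $\bar A_\theta=A_\theta+B_\theta K_\theta$ is stable and

$$E_\theta\big[r_t+|z_{t+1}|_{P_\theta}^2\,\big|\,z_t,u_t\big]=\mu(\theta)+|z_t|^2_{P_\theta}+|u_t-K_\theta z_t|^2_{R_\theta}.\tag{2.2}$$

### B. Translation to an Open-Loop Problem

Fix $\theta$ and write $\bar A=\bar A_\theta$. For any scheme define the *probing signal* and the *residual* by

$$v_t=u_t-K_\theta z_t,\qquad e^\theta_{t+1}=y_{t+1}-H_\theta z_t-D_\theta u_t.$$

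On every sample path, whichever parameter is true,

$$z_{t+1}=\bar Az_t+B_\theta v_t+\Lambda e^\theta_{t+1}.\tag{2.3}$$

We allow $z_0\ne0$ in the pathwise statements that follow, because they will also be used after restarts. Stability of $\bar A$ gives

$$\sum_{t=0}^n|z_t|^2\le C\Big(|z_0|^2+\sum_{t<n}|v_t|^2+\sum_{t=1}^n|e^\theta_t|^2\Big).\tag{2.4}$$

For another parameter $\theta'$ put $M_{\theta'}=H_\theta-H_{\theta'}+(D_\theta-D_{\theta'})K_\theta$. Then

$$e^{\theta'}_{t+1}=e^\theta_{t+1}+d_t,\qquad d_t=M_{\theta'}z_t+(D_\theta-D_{\theta'})v_t.$$

Define

$$\mathcal N(\theta)=\{\theta'\ne\theta:\ f_{\theta'}=f_\theta,\ \ M_{\theta'}\bar A^k\Lambda=0\text{ for all }k\ge0\}.$$

Let $x$ and $z^\circ$ start at zero and satisfy

$$x_{t+1}=\bar Ax_t+B_\theta v_t,\qquad z^\circ_{t+1}=\bar Az_t^\circ+\Lambda w_{t+1}.$$

Let $F_{\theta'}$ be the stable filter $(F_{\theta'}v)_t=M_{\theta'}x_t+(D_\theta-D_{\theta'})v_t$. By (2.3),

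$$d_t=M_{\theta'}\bar A^tz_0+(F_{\theta'}v)_t\qquad\text{for }\theta'\in\mathcal N(\theta).\tag{2.5}$$

The noise has disappeared from (2.5). If $F_{\theta'}=0$, then $\theta$ and $\theta'$ induce the same law under every scheme. We assume that such duplicates have been removed from $\Theta$.

Let $\theta'\in\mathcal N(\theta)$, $z_0=0$, and $v=0$. Then $d=0$, so $z=z^\circ$ and the costs have the same law under $\theta$ and $\theta'$. Averaging (2.2) under each parameter gives

$$\mu(\theta)-\mu(\theta')=\lim_{t\to\infty}E\,|(K_\theta-K_{\theta'})z_t^\circ|^2_{R_{\theta'}}\ge0.\tag{2.6}$$

Following [1], split $\mathcal N(\theta)$ into the *bad* set $\mathcal B(\theta)$, where this difference is positive, and the set $\mathcal S(\theta)$, where it is zero. The noise covariance is nonsingular, so

$$(K_\theta-K_{\theta'})\bar A^k\Lambda=0\qquad\text{for all }k\ge0,\ \theta'\in\mathcal S(\theta).\tag{2.7}$$

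### C. Analysis of the Cost Criterion

The loss is essentially the expectation of the *probing energy*

$$\mathcal E_n(\theta)=\sum_{t<n}|u_t-K_\theta z_t|^2_{R_\theta}.$$

**Lemma 2.1:** Uniformly over all schemes,

$$(1-o(1))\,E_\theta\mathcal E_{\lfloor n/2\rfloor}(\theta)-C\le L_n(\theta)\le E_\theta\mathcal E_n(\theta)+C.$$

*Proof:* In each inequality we may assume the larger side finite. The states and controls involved are then square integrable. Summing (2.2) gives the upper bound.

For the lower bound, sum (2.2) up to $m=\lfloor n/2\rfloor$ and bound the remaining cost below by its optimal value. This gives

$$L_n(\theta)\ge E_\theta\mathcal E_m(\theta)-\|P_\theta-P_{\theta,n-m}\|\,E_\theta|z_m|^2-C.$$

Under $\theta$ we have $z=z^\circ+x$, so $E_\theta|z_m|^2\le C(1+E_\theta\mathcal E_m(\theta))$. □

## III. Lower Bounds on the Loss

Fix $\theta$ with $\mathcal B(\theta)$ nonempty, and write $f=f_\theta$ and $\mathcal E_n=\mathcal E_n(\theta)$. For $0<s<1$ let

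$$\ell(w,d)=\log\frac{f(w)}{f(w+d)},\qquad I(d)=E\,\ell(w,d),\qquad I_s(d)=-\frac1s\log Ee^{-s\ell(w,d)},\tag{3.1}$$

where $w$ has density $f$. The Rényi divergence $I_s(d)$ lies in $[0,\infty]$, is positive for $d\ne0$, and increases to $I(d)$ as $s\downarrow0$ [20]. It is continuous in $d$, by Hölder's inequality and continuity of translation in $L^{1/s}$. Hence $I$ is lower semicontinuous.

A *burst* is a finitely supported sequence $v=(v_0,v_1,\dots)$. Its energy is $\|v\|^2=\sum_t|v_t|_{R_\theta}^2$, and its information against $\theta'$ is $\mathcal I_{\theta'}(v)=\sum_tI((F_{\theta'}v)_t)$. Define

$$c(\theta)=\inf_v\frac{\|v\|^2}{\min_{\theta'\in\mathcal B(\theta)}\mathcal I_{\theta'}(v)}.\tag{3.2}$$

All such infima are over choices with positive denominator. A vector space is not a finite union of proper subspaces, so an arbitrarily small change of any burst makes $F_{\theta'}v\ne0$ for all $\theta'\in\mathcal N(\theta)$. In particular $c(\theta)<\infty$. If $I(d)\le C|d|^2$ for all $d$, then $c(\theta)>0$.

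For $p>2$, say that $f$ satisfies condition $(T_p)$ if:

- $f=e^{-\varphi}$ with $\varphi$ finite and continuous;
- $\varphi(w)/N(w)^p\to1$ as $|w|\to\infty$, for some norm $N$;
- $I(d)\le C|d|^2$ for $|d|\le1$.

An example is $f\propto\exp(-|w|^p)$. Under $(T_p)$, the triangle inequality for $N$ gives, for each $\epsilon>0$,

$$|\ell(w,d)-N(d)^p|\le\epsilon N(d)^p+C_\epsilon(1+N(w)^p).\tag{3.3}$$

Put $\alpha=2/p$ and $\|d\|_p^p=\sum_tN(d_t)^p$. For a finite list of bursts $v^1,\dots,v^m$ let

$$h_k=1+\min_{\theta'\in\mathcal B(\theta)}\sum_{i\le k}\|F_{\theta'}v^i\|_p^p,\qquad 0\le k\le m.$$

Define

$$c_p(\theta)=\inf_{m,\,v^1,\dots,v^m}\frac{\sum_{k=1}^m\|v^k\|^2h_{k-1}^{-\alpha}}{\alpha\log h_m},\qquad c_p^0(\theta)=\inf_v\frac{\|v\|^2}{\min_{\theta'\in\mathcal B(\theta)}\|F_{\theta'}v\|_p^2}.\tag{3.4}$$

Both are finite, and $c_p^0(\theta)>0$ because $\|F_{\theta'}v\|_p\le C\|v\|$. We first evaluate the constants in two cases.

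**Proposition 3.1:**

i) Let $f$ be Gaussian with covariance $\Sigma$, and put

$$\hat F_{\theta'}(\omega)=\Sigma^{-1/2}\big[D_\theta-D_{\theta'}+M_{\theta'}(e^{i\omega}\mathrm{Id}-\bar A)^{-1}B_\theta\big]R_\theta^{-1/2}.$$

Then, with $\pi$ ranging over probability vectors on $\mathcal B(\theta)$,

$$\frac{2}{c(\theta)}=\min_\pi\max_\omega\ \lambda_{\max}\Big(\sum_{\theta'}\pi_{\theta'}\hat F_{\theta'}(\omega)^*\hat F_{\theta'}(\omega)\Big).\tag{3.5}$$

For a single bad parameter this says $c(\theta)=2/\|\hat F_{\theta'}\|_{H_\infty}^2$.

ii) Let $(T_p)$ hold, let $\mathcal B(\theta)=\{\theta'\}$, and put $g=\sup_v\|F_{\theta'}v\|_p/\|v\|$. Then

$$c_p^0(\theta)=g^{-2},\qquad c_p(\theta)=\kappa(\alpha)g^{-2},\qquad \kappa(\alpha)=\min_{\rho>1}\frac{(\rho-1)^\alpha}{\alpha\log\rho}\in(1,e).$$

*Proof:* i) Here $I(d)=\frac12|d|^2_{\Sigma^{-1}}$. Let $\mathcal K$ be the convex hull of the vectors $(|\hat F_{\theta'}(\omega)\xi|^2)_{\theta'}$, over all $\omega$ and all complex unit vectors $\xi$. It is compact. By Parseval's identity it contains $(2\mathcal I_{\theta'}(v))_{\theta'}$ whenever $\|v\|=1$.

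Conversely, long truncated sinusoids approximate the generating vectors, and widely separated concatenations of them approximate their convex combinations. Thus $2/c(\theta)=\max_{k\in\mathcal K}\min_{\theta'}k_{\theta'}$. The minimax theorem gives (3.5).

ii) The formula for $c_p^0$ is its definition. With $\rho_k=h_k/h_{k-1}$,

$$\|v^k\|^2h_{k-1}^{-\alpha}\ge g^{-2}(\rho_k-1)^\alpha\ge g^{-2}\kappa(\alpha)\,\alpha\log\rho_k.$$

Summing gives $c_p\ge\kappa g^{-2}$. One nearly extremal burst, scaled so that $h_1$ is the minimizing $\rho$, gives the reverse inequality. The bounds on $\kappa$ follow from $\alpha\log\rho<\rho^\alpha-1\le(\rho-1)^\alpha<\rho^\alpha$. □

*Example:* Let $0<|a|<1$. Under $\theta$ the actuator is dead: $y_{t+1}=ay_t+w_{t+1}$. Under $\theta'$ the term $\sum_{i=0}^qb_iu_{t-i}$ is added, where $b(x)=\sum b_ix^i$ satisfies $b(a)\ne0$. Then $K_\theta=0$ and $\theta'\in\mathcal N(\theta)$. Under $\theta'$, the average cost of $u_t=\epsilon y_t$ has a derivative at $\epsilon=0$ proportional to $ab(a)\ne0$, so $\theta'$ is bad. For Gaussian noise of variance $\sigma^2$,

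$$c(\theta)=\frac{2R\sigma^2}{\max_\omega|b(e^{i\omega})|^2}.$$

For $q=0$ and $f\propto e^{-w^4}$, the loss has order $\sqrt{\log n}$, with $c_4(\theta)\approx2.485\,R/b_0^2$.

We turn to the bounds. For $\theta'\in\mathcal B(\theta)$, the log-likelihood ratio of $\theta$ against $\theta'$ equals, under $\theta$,

$$Z_n=\sum_{t<n}\ell(w_{t+1},d_t),\qquad d=F_{\theta'}v.$$

**Lemma 3.1:** For a uniformly good scheme, $\theta'\in\mathcal B(\theta)$, and $\epsilon>0$,

$$\mathbb P_\theta\{Z_n>(1-\epsilon)\log n\}\to1.$$

*Proof:* Under $\theta$,

$$u_t-K_{\theta'}z_t=(K_\theta-K_{\theta'})z_t^\circ+\big[(K_\theta-K_{\theta'})x_t+v_t\big].$$

The bracket has energy at most $C\mathcal E_n$ up to time $n$, and $E_\theta\mathcal E_n=o(n)$ by Lemma 2.1. By the ergodic theorem and (2.6), $\mathcal E_n(\theta')/n\to\mu(\theta)-\mu(\theta')>0$ in $\mathbb P_\theta$-probability.

Let $G_n$ be the event that $\mathcal E_n(\theta')/n$ exceeds half this limit. Then $\mathbb P_\theta(G_n)\to1$. Lemma 2.1 at $\theta'$ and Markov's inequality give $\mathbb P_{\theta'}(G_n)\le n^{-1+o(1)}$. Therefore

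$$\mathbb P_\theta\big(G_n\cap\{Z_n\le(1-\epsilon)\log n\}\big)\le n^{1-\epsilon}\,\mathbb P_{\theta'}(G_n)\to0.\qquad□$$

**Theorem 3.1:** Every uniformly good scheme satisfies

$$\liminf_{n\to\infty}\frac{L_n(\theta)}{\log n}\ge c(\theta).$$

*Proof:* Assume $c(\theta)>0$. Concatenate bursts $v^1,\dots,v^m$ and let the gaps between them tend to infinity. Stability of the filters, lower semicontinuity of $I$, and (3.2) give

$$\sum_i\|v^i\|^2\ge c(\theta)\min_{\theta'\in\mathcal B(\theta)}\sum_i\mathcal I_{\theta'}(v^i).$$

Apply this to independent copies of the random burst $(v_0,\dots,v_{n-1},0,\dots)$ produced by the scheme under $\theta$. Divide by $m$ and let $m\to\infty$. The strong law and the chain rule for relative entropy yield

$$E_\theta\mathcal E_n\ge c(\theta)\min_{\theta'}E_\theta\sum_{t<n}I(d_t)=c(\theta)\min_{\theta'}E_\theta Z_n.$$

The negative part of $Z_n$ has mean at most $E_\theta e^{-Z_n}\le1$. Lemma 3.1 therefore gives $E_\theta Z_n\ge(1-o(1))\log n$, and Lemma 2.1 completes the proof. □

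For light tails the information must be controlled in probability. A bound in mean could be met cheaply by a huge burst of small probability.

**Lemma 3.2:** Assume $(T_p)$. For a uniformly good scheme, $\theta'\in\mathcal B(\theta)$, and $\epsilon>0$, along any sequence of $n$ with $E_\theta\mathcal E_n=o(\log n)$,

$$\mathbb P_\theta\Big\{\sum_{t<n}N(d_t)^p\ge(1-\epsilon)\log n\Big\}\to1.$$

*Proof:* Note that $d_t$ is independent of $w_{t+1}$, and $\sum_{t<n}|d_t|^2\le C\mathcal E_n$. Let $Z'$ collect the terms of $Z_n$ with $|d_t|\le1$. Then $E_\theta Z'\le CE_\theta\mathcal E_n$ and $E_\theta e^{-Z'}\le1$, so $E_\theta|Z'|=o(\log n)$. By (3.3),

$$Z_n-Z'\le(1+\epsilon)\sum_{t<n}N(d_t)^p+C_\epsilon\sum_{t<n}1\{|d_t|>1\}\big(1+N(w_{t+1})^p\big).$$

The last sum has mean at most $CE_\theta\mathcal E_n=o(\log n)$. Since $\epsilon$ is arbitrary, Lemma 3.1 gives the claim. □

**Theorem 3.2:** Under $(T_p)$, every uniformly good scheme satisfies

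$$\liminf_{n\to\infty}\frac{L_n(\theta)}{(\log n)^\alpha}\ge c_p^0(\theta),\qquad\limsup_{n\to\infty}\frac{L_n(\theta)}{(\log n)^\alpha}\ge c_p(\theta).$$

*Proof:* Take a subsequence on which the ratio is bounded. Lemmas 2.1 and 3.2 and the definition of $c_p^0$ give

$$\mathcal E_{\lfloor n/2\rfloor}\ge c_p^0(\theta)\big((1-\epsilon)\log n\big)^\alpha$$

with probability tending to one. Lemma 2.1 then proves the first bound.

Suppose the upper limit is $\bar c<\infty$. By Lemma 2.1, $E_\theta\mathcal E_n\le(\bar c+o(1))(\log n)^\alpha$. Fix $\rho>1$, $m\ge1$, and $\epsilon\in(0,1)$. Put $n_k=\lceil\exp(h\rho^k)\rceil$ for $1\le k\le m$, and let $h\to\infty$.

We cut the probing signal where the filters are nearly at rest. Let $\tau_0=0$, and let $\tau_k$ minimize $|x_t|$ over $n_k\le t\le2n_k$. These need not be stopping times, because they are used only pathwise. We have

$$|x_{\tau_k}|^2\le C\mathcal E_{2n_k}/n_k\to0\quad\text{in probability}.$$

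Let $v^k$ be the part of $v$ on $[\tau_{k-1},\tau_k)$, shifted to start at zero. On that interval, $d$ equals $F_{\theta'}v^k$ plus a free response whose $p$-norm is at most $C|x_{\tau_{k-1}}|$. Apply Lemma 3.2 at $n_1,\dots,n_m$. With probability tending to one,

$$\sum_{i\le k}\|F_{\theta'}v^i\|_p^p\ge(1-\epsilon)h\rho^k\qquad\text{for all }1\le k\le m,\ \theta'\in\mathcal B(\theta).$$

On this event, the list obtained by dividing each burst by $((1-\epsilon)h)^{1/p}$ has $h_k\ge\rho^k$ for $0\le k\le m$. Hence (3.4) gives

$$\sum_{k=1}^m\|v^k\|^2\rho^{-\alpha(k-1)}\ge((1-\epsilon)h)^\alpha\,c_p(\theta)\,\alpha m\log\rho.$$

By summation by parts, the left side is at most

$$\sum_{k=1}^{m-1}(\rho^\alpha-1)\rho^{-\alpha k}\mathcal E_{2n_k}+\rho^{-\alpha(m-1)}\mathcal E_{2n_m}.$$

Take expectations, divide by $h^\alpha$, and let $h\to\infty$. We obtain

$$\bar c\,\big[(m-1)(\rho^\alpha-1)+\rho^\alpha\big]\ge(1-\epsilon)^\alpha c_p(\theta)\,\alpha m\log\rho.$$

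Let $m\to\infty$, then $\rho\downarrow1$ and $\epsilon\downarrow0$. □

## IV. The Control Scheme

The scheme puts the hypotheses on trial in turn. During a trial it applies the optimal regulator of the hypothesis together with a probing signal. The hypothesis is retained only while evidence for it accumulates on schedule.

### A. Preliminaries

For $\theta'\ne\theta$ and $j\ge1$ define the thresholds

$$b_j(\theta,\theta')=\begin{cases}2^jj^2,&\theta'\notin\mathcal S(\theta),\\ j^4,&\theta'\in\mathcal S(\theta),\ \mathcal B(\theta)\ne\emptyset,\\ 0,&\theta'\in\mathcal S(\theta),\ \mathcal B(\theta)=\emptyset.\end{cases}$$

For a sequence $v$ and $\theta'\in\mathcal N(\theta)$, write $d_t(\xi)=M_{\theta'}\bar A^t\xi+(F_{\theta'}v)_t$. This is the response of the filter from initial state $\xi$. A deterministic sequence $v$ is *sufficient* for $\theta$, with constant $C_0$, if for all $j\ge1$:

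P1) $\sum_{t<2^j}|v_t|^2_{R_\theta}\le C_0j^2$.

P2) For all $\theta'\in\mathcal N(\theta)$ and $|\xi|\le1$,

$$\mathbb P_\theta\Big\{\sum_{t<2^j}\ell(w_{t+1},d_t(\xi))<\log b_j(\theta,\theta')\Big\}\le C_0j^{-4}.$$

By Chernoff's bound, for every $s\in(0,1)$ this probability is at most

$$\exp\Big(s\log b_j(\theta,\theta')-s\sum_{t<2^j}I_s(d_t(\xi))\Big).\tag{4.1}$$

If $\mathcal B(\theta)$ is empty, $v=0$ is sufficient. If $f_\theta$ has bounded support, a single burst is sufficient. Indeed, choose it so that for each $\theta'\in\mathcal N(\theta)$ some $|d_t(\xi)|$ exceeds the diameter of the support for all $|\xi|\le1$. The corresponding term $\ell$ is then $+\infty$ almost surely.

In the next two lemmas $\mathcal B(\theta)$ is nonempty. The pair $(\alpha,c^*)$ is either $(1,c(\theta))$ or, under $(T_p)$, $(2/p,c_p(\theta))$.

**Lemma 4.1:** For each $\delta>0$ there are a random sequence $v$ and nonrandom positive constants $s,\eta,C,n_0$ with the following properties.

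i) For $n\ge2$, the energy $\sum_{t<n}|v_t|^2_{R_\theta}$ is always at most $C(\log n)^\alpha$. Its mean is at most $(c^*+\delta)(\log n)^\alpha$.

ii) For $n\ge n_0$ and $|\xi|\le1$, the sum $\sum_{t<n}I_s(d_t(\xi))$ is always at least $(1+\eta)\log n$ if $\theta'\in\mathcal B(\theta)$, and at least $\eta\log n$ if $\theta'\in\mathcal S(\theta)$.

*Proof:* We first construct bursts $\tilde v^1,\tilde v^2,\dots$, of length at most some $m_0$, and nondecreasing *levels* $l_i\ge i/C$, with two properties.

(a) The bursts of level at most $l$ have total energy at most $Cl^\alpha$, with mean at most $(c^*+\delta/2)l^\alpha$.

(b) There are $s,\beta,\zeta_0>0$ for which the following holds. Define the *yield* of burst $i$ as the infimum of

$$\sum_{t<m_0}I_s\big((F_{\theta'}\tilde v^i)_t+\zeta_t\big)\quad\text{over all }|\zeta_t|\le\zeta_0.$$

For each fixed $i_0$, the bursts numbered $i_0,\dots,i-1$ have total yield at least $l_i-C$ if $\theta'\in\mathcal B(\theta)$, and at least $\beta l_i-C$ if $\theta'\in\mathcal S(\theta)$.

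*Case $\alpha=1$.* Choose a burst $\tilde v$ and a number $0<h<\min_{\mathcal B(\theta)}\mathcal I_{\theta'}(\tilde v)$ with $\|\tilde v\|^2/h<c^*+\delta/2$. By lower semicontinuity we may also arrange that $F_{\theta'}\tilde v\ne0$ for all $\theta'\in\mathcal N(\theta)$. For large $m_0$ and small $s,\zeta_0$, its yield is at least $h$ on $\mathcal B(\theta)$ and positive on $\mathcal S(\theta)$. Take $\tilde v^i=\tilde v$ and $l_i=ih$.

*Case $\alpha=2/p$.* Choose a list $v^1,\dots,v^m$ whose ratio $\Psi$ in (3.4) is less than $c^*+\delta/2$, with $F_{\theta'}v^1\ne0$ for all $\theta'\in\mathcal N(\theta)$. Choose $\epsilon>0$ with $\Psi(1-\epsilon)^{-\alpha}<c^*+\delta/2$. Put $\rho=h_m$, draw $U$ uniformly from $[0,1]$, and let $\sigma_r=\rho^{r+U}$ for $r\ge1$. Use the bursts

$$\sigma_r^{1/p}v^k\quad\text{with levels}\quad(1-\epsilon)\sigma_rh_{k-1},$$

in lexicographic order of $(r,k)$. The sure bound in (a) is a geometric sum. The mean bound follows from

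$$E\sum_{r\ge1}\sigma_r^\alpha1\{\sigma_r\le l\}=\int_1^\infty\rho^{\alpha x}1\{\rho^x\le l\}\,dx\le\frac{l^\alpha}{\alpha\log\rho}.$$

By (3.3), $I_s(d)\ge(1-\epsilon/2)N(d)^p-C$ for some small $s$. Hence, for large $m_0$ and all large $r$, burst $(r,k)$ has yield at least $(1-\epsilon)\sigma_r\|F_{\theta'}v^k\|_p^p$, with $\zeta_0=1$. For $\theta'\in\mathcal B(\theta)$, property (b) follows from the identity

$$\sum_{r'<r}\sigma_{r'}(\rho-1)+\sigma_r(h_{k-1}-1)=\sigma_rh_{k-1}-\sigma_1.$$

For $\theta'\in\mathcal S(\theta)$, it follows from burst $(r-1,1)$ alone.

*The schedule.* Choose $0<\eta\le\beta$ with $(c^*+\delta/2)(1+2\eta)^\alpha\le c^*+\delta$. Start burst $i$ at time

$$t_i=m_0\,i\,\big\lceil e^{l_i/(1+2\eta)}\big\rceil.$$

The windows $[t_i,t_i+m_0)$ are disjoint. A burst started before time $n$ has level at most $(1+2\eta)\log n$, so (a) gives i).

The pause after burst $i$ is exponentially long in $l_i$, while the energy spent so far is at most $Cl_i^\alpha$. Thus the filter state at $t_i$ tends to zero, uniformly in $U$ and $|\xi|\le1$. From some fixed $i_0$ on, each window therefore contributes at least its yield.

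Given $n$, let $i$ be the first index with $t_i+m_0>n$. Since $\log i=o(l_i)$, we have $l_i\ge(1+2\eta-o(1))\log n$. Now (b) and $I_s\ge0$ give ii). □

Restarting with smaller and smaller $\delta$ wastes energy at each restart. Randomizing the restart times makes the waste negligible in mean.

**Lemma 4.2:** There is a random sequence $v$, always sufficient for $\theta$ with a nonrandom constant, such that

$$\limsup_{n\to\infty}\,(\log n)^{-\alpha}E\sum_{t<n}|v_t|^2_{R_\theta}\le c^*.$$

*Proof:* Take independent sequences $v^{(m)}$ from Lemma 4.1 with $\delta=1/m$ and constants $s_m,\eta_m,C_m,n_m$.

Choose finite sets $\mathcal T_m$ of powers of two, each lying beyond the preceding one. Let $\mathcal T_m$ have at least $2^mC_m$ elements, along which $(\log\tau)^\alpha$ at least doubles. Its smallest element will be taken large in terms of the constants of $v^{(1)},\dots,v^{(m+1)}$. Draw $\tau_m$ uniformly from $\mathcal T_m$, independently of everything else.

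Use $v^{(1)}$ on $[0,\tau_1)$. For $m\ge1$, use zero on $[\tau_m,3\tau_m/2)$, and use $v^{(m+1)}$, started from its beginning, on $[3\tau_m/2,\tau_{m+1})$.

Let $n=2^j\in(\tau_m,\tau_{m+1}]$. If $\min\mathcal T_m$ is large enough, the following statements hold.

- The energy up to time $n$ is at most $(C_1+\dots+C_{m+1})(\log n)^\alpha\le j^2$.
- The pause brings the filter state into the unit ball by time $3\tau_m/2$.
- The sequence $v^{(m+1)}$ has run for at least $n/4$ steps. By Lemma 4.1 ii), the bound (4.1) is then at most $n^{-s_{m+1}\eta_{m+1}/2}\le j^{-4}$.

For $2^j\le\tau_1$, P1) and P2) follow in the same way from $v^{(1)}$, with small $j$ absorbed into $C_0$. So $v$ is sufficient.

The sequences abandoned by time $n$ have used energy at most $\sum_mC_m(\log\tau_m)^\alpha1\{\tau_m\le n\}$. The mean of the $m$th term is bounded in $n$, and is also at most $2^{1-m}(\log n)^\alpha$. By dominated convergence the total mean is $o((\log n)^\alpha)$.

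Given the $\tau$'s, the current sequence $v^{(m)}$ has used mean energy at most $(c^*+1/m)(\log n)^\alpha$. Its index $m$ tends to infinity uniformly as $n\to\infty$. □

Parameters outside $\mathcal N(\theta)$ need no probing.

**Lemma 4.3:** Let $\theta'\ne\theta$ and $\theta'\notin\mathcal N(\theta)$. There are $C<\infty$ and $\lambda<1$ such that, for every initial state and every deterministic $v$, the control $u=K_\theta z+v$ gives

$$E_\theta\prod_{t=1}^n\Big(\frac{f_{\theta'}(e_t^{\theta'})}{f_\theta(e_t^\theta)}\Big)^{1/2}\le C\lambda^n.$$

*Proof:* It suffices to find $m$ and $\beta>0$ such that the laws of $(y_1,\dots,y_m)$ under $\theta$ and $\theta'$ are at total variation distance at least $\beta$, for all $z_0$ and $v$. Their Hellinger affinity is then at most $\sqrt{1-\beta^2}$, and we condition on successive blocks.

Let $\Delta(d)$ be the total variation distance between $f_\theta$ and $f_{\theta'}(\cdot+d)$. It is continuous and tends to one at infinity. Both densities are centered, so it vanishes only if $d=0$ and $f_\theta=f_{\theta'}$. If the densities differ, take $m=1$.

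Otherwise let $i$ be least with $M_{\theta'}\bar A^i\Lambda\ne0$. Under $\theta$, $d_{i+1}$ equals $M_{\theta'}\bar A^i\Lambda w_1$ plus a deterministic vector. Since $w_1$ has a density, there is $\epsilon>0$, independent of that vector, with $\mathbb P_\theta\{|d_{i+1}|\ge\epsilon\}\ge1/2$. So $E_\theta\Delta(d_{i+1})$ is bounded below.

This expectation is at most twice the distance between the block laws for $m=i+2$. To see this, apply the triangle inequality to the hybrid law that follows $\theta$ until the last step and $\theta'$ at that step. □

### B. Description of the Control Scheme

At time zero draw a sufficient sequence $v^\vartheta$ for each $\vartheta\in\Theta$.

- If $\mathcal B(\vartheta)$ is empty, take zero.
- Otherwise, if $f_\vartheta$ has bounded support, take a single burst.
- In the remaining cases use Lemma 4.2, with $\alpha=2/p$ if $(T_p)$ holds for some $p>2$, and with $\alpha=1$ if not.

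Fix $a>a'>\max_\theta E_\theta|w_1|^2$ and a large constant $k_0\ge2$. The scheme $\phi^*$ tries the elements of $\Theta$ in cyclic order.

Within a trial of $\vartheta$, count time from its start and put $W=\lceil k_0+|z_0|^2\rceil$. The trial applies

$$u_t=K_\vartheta z_t\quad(t<W),\qquad u_t=K_\vartheta z_t+v^\vartheta_{t-W}\quad(t\ge W).$$

For $j\ge j_0:=\lceil\log_2W\rceil$, say that *comparison $j$ fails* if, for some $\theta'\ne\vartheta$,

$$\prod_{t=W+1}^{W+2^j}f_\vartheta(e_t^\vartheta)<b_j(\vartheta,\theta')\prod_{t=W+1}^{W+2^j}f_{\theta'}(e_t^{\theta'}).$$

The trial ends, and the next begins, at the first time $T\ge1$ at which one of the following holds.

C1) $\sum_{t=1}^T|e_t^\vartheta|^2>W+aT$.

C2) $T=W+2^{j+1}$ for some $j\ge j_0$, and comparison $j$ fails.

Condition C1) stops an unstable loop. The delay in C2) makes the final state nearly independent of the decision to stop.

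### C. Upper Bound on the Loss

Let $\theta$ be true. Condition on the probing sequences and on the history at the start of a trial. Define

$$X=\sum_{t<T}|u_t-K_\theta z_t|^2_{R_\theta}.$$

Let $W'=\lceil k_0+|z_T|^2\rceil$ if $T<\infty$, and $W'=0$ otherwise.

**Lemma 4.4:** There are a constant $C$ and a function $\epsilon(k_0)\to0$ as $k_0\to\infty$ such that, for all large $k_0$:

i) a trial of $\vartheta\ne\theta$ satisfies $E_\theta[X+W']\le CW$;

ii) a trial of $\theta$ satisfies $E_\theta[X1\{T<\infty\}+W']\le\epsilon(k_0)W$.

The constant $C$ does not depend on $k_0$. Both $C$ and $\epsilon$ depend on the probing sequences only through their sufficiency constants.

*Proof:* Imagine that the control rule of the trial is continued forever, so that every comparison is defined. Let $V_t$ be the energy of the part of $v^\vartheta$ applied before time $t$. By P1), $V_{W+2^j}\le Cj^2$ and $V_t\le C(1+t)$. If $\vartheta\ne\theta$, Markov's inequality for the likelihood ratio gives

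$$\mathbb P_\theta\{T>W+2^{j+1}\}\le1/b_j(\vartheta,\theta),\qquad j\ge j_0.\tag{4.2}$$

*Case 1: $\vartheta\ne\theta$ and $\theta\notin\mathcal S(\vartheta)$.* By (4.2),

$$E_\theta T\le W+2^{j_0+1}+\sum_{j\ge j_0}2j^{-2}\le CW.$$

Condition C1) did not hold at $T-1$. So (2.4), applied to $\vartheta$, gives

$$\sum_{t<T}(|z_t|^2+|u_t|^2)\le C(W+T).$$

Hence $X+W'\le C(W+T+|w_T|^2)$. Wald's identity gives $E_\theta|w_T|^2\le E_\theta\sum_{t\le T}|w_t|^2\le a'E_\theta T$. This proves i) in this case.

*Estimates common to the other cases.* Let $\theta=\vartheta$ or $\theta\in\mathcal S(\vartheta)$. Then $e^\vartheta_{t+1}=w_{t+1}-d_t$, where $d=0$ if $\theta=\vartheta$. By (2.5), $d$ is deterministic and $\sum_{i<t}|d_i|^2\le C(W+V_t)$.

By (2.3), $z=z^\circ+\bar z$. Here $z^\circ$ is the response of $\bar A_\vartheta$ to the noise of this trial, and $\bar z$ is deterministic with $\sum_{i\le t}|\bar z_i|^2\le C(W+V_t)$. By (2.7), $(K_\vartheta-K_\theta)z^\circ=0$. Therefore

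$$X\le C(W+V_T),\qquad W'\le C(W+V_T+|z_T^\circ|^2)\ \text{ on }\{T<\infty\}.\tag{4.3}$$

Let $Y=\sup_{t\ge0}\sum_{i\le t}(|w_i|^2-a')$. A random walk with negative drift and square-integrable steps has an integrable supremum [21], so $EY<\infty$.

Let $G_j$ be the event that $j$ is the first comparison to fail. It is determined by time $W+2^j$. By stability of $\bar A_\vartheta$, there is $\lambda<1$ with

$$E_\theta\big[|z^\circ_{W+2^{j+1}}|^2;\,G_j\big]\le C\,\mathbb P_\theta(G_j)+C\lambda^{2^j}.\tag{4.4}$$

*Case 2: $\theta\in\mathcal S(\vartheta)$.* If $\mathcal B(\vartheta)$ is empty, then $V_T=0$. Otherwise (4.2) gives

$$E_\theta V_T\le Cj_0^2+C\sum_{j\ge j_0}j^2j^{-4}\le CW.$$

By (4.3) it remains to bound $E_\theta[|z_T^\circ|^2;T<\infty]$. Endings by C2) contribute at most $C$, by (4.4) and disjointness of the $G_j$.

For an ending by C1), choose $\eta>0$ with $(1+\eta)a'<a$. Then

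$$W+aT<\sum_{t\le T}|w_t-d_{t-1}|^2\le(1+\eta)(Y+a'T)+C(W+V_T).$$

Thus $T\le C(Y+W+V_T)$, and

$$|z_T^\circ|^2\le C\sum_{t\le T}|w_t|^2\le C(Y+W+V_T).$$

The right side has mean at most $CW$. This completes i).

*Case 3: $\vartheta=\theta$.* An ending by C1) implies

$$W+aT<\sum_{t\le T}|w_t|^2\le Y+a'T.$$

Then $Y>W$ and $T\le CY$, so (4.3) gives $X+W'\le CY$. Such endings contribute at most $CE[Y;Y>k_0]$, which tends to zero.

For large $k_0$ we have $|\bar A^Wz_0|\le1$, because $|z_0|^2\le W$ and $W\ge k_0$. Thus (2.5) and P2) bound the probability of failure against any $\theta'\in\mathcal N(\theta)$. Against any other $\theta'$, Lemma 4.3 bounds it by $C(2^jj^2)^{1/2}\lambda^{2^j}$. Hence $\mathbb P_\theta(G_j)\le Cj^{-4}$.

By (4.3) and (4.4), endings by C2) contribute at most

$$C\sum_{j\ge j_0}(W+j^2)j^{-4}\le CW/j_0.$$

Since $j_0\ge\log_2k_0$, ii) follows. □

**Theorem 4.1:** If $k_0$ is large enough, then under $\phi^*$, for every $\theta$ and $n$,

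$$L_n(\theta)\le E\sum_{t<n}|v^\theta_t|^2_{R_\theta}+C.\tag{4.5}$$

Consequently $\phi^*$ is uniformly good, and for every $\theta\in\Theta$:

i) if $\mathcal B(\theta)$ is empty or $f_\theta$ has bounded support, then $\sup_nL_n(\theta)<\infty$;

ii) if $\mathcal B(\theta)$ is nonempty, then $L_n(\theta)=(c(\theta)+o(1))\log n$;

iii) if $\mathcal B(\theta)$ is nonempty and $f_\theta$ satisfies $(T_p)$, then

$$\limsup_{n\to\infty}\frac{L_n(\theta)}{(\log n)^{2/p}}=c_p(\theta).$$

No uniformly good scheme has a smaller coefficient in ii) or iii).

*Proof:* Take $C\ge1$ and $\epsilon$ in Lemma 4.4 valid for all $\theta$. Choose $k_0$ with $C^{|\Theta|-1}\epsilon(k_0)\le1/2$.

Let $W_i$ be the value of $W$ in the $i$th trial, or zero if that trial never starts. Any $|\Theta|$ consecutive trials include one of $\theta$. So $E_\theta W_{i+|\Theta|}\le\frac12E_\theta W_i$, and $\sum_iE_\theta W_i<\infty$.

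By Lemma 4.4, all trials other than a never-ending trial of $\theta$ make a bounded total contribution to $E_\theta\mathcal E_n(\theta)$. There is at most one never-ending trial. If it is a trial of $\theta$, it contributes at most $\sum_{t<n}|v_t^\theta|^2_{R_\theta}$. Averaging over the probing sequences and applying Lemma 2.1 proves (4.5).

The upper bounds in i)–iii) now follow from the choice of $v^\theta$. Theorems 3.1 and 3.2 supply the matching lower bounds. In particular, $c(\theta)=0$ under $(T_p)$ or bounded support. □

The next result identifies $\kappa(\alpha)$ in Proposition 3.1 as the price of an unknown horizon.

**Corollary 4.1:** Let $\mathcal B(\theta)$ be nonempty and let $f_\theta$ satisfy $(T_p)$. Allow a different scheme for each horizon $n$, subject to (2.1). Then the infimum of $\limsup_nL_n(\theta)/(\log n)^{2/p}$ is $c_p^0(\theta)$.

*Proof:* The proof of the first bound in Theorem 3.2 uses one horizon at a time, so it applies here.

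For the converse, choose a burst $v$ with $\min_{\mathcal B(\theta)}\|F_{\theta'}v\|_p>1$, with $\|v\|^2$ close to $c_p^0(\theta)$, and with $F_{\theta'}v\ne0$ on $\mathcal N(\theta)$. Take powers of two $\tau,\tau'$ with $\log\tau=\sqrt{\log n}+O(1)$ and $n\le\tau'<2n$. Define $v^\theta$ as follows:

- follow a fixed sequence from Lemma 4.1 until time $\tau$;
- apply the burst $(\log n)^{1/p}v$ at time $3\tau/2$;
- restart the fixed sequence at time $3\tau'/2$;
- use zero at all other times.

As in Lemma 4.1, for some $s,\eta>0$ and all large $n$, the inserted burst has yield at least $(1+\eta)\log n$ on $\mathcal B(\theta)$ and $\eta\log n$ on $\mathcal S(\theta)$. By (4.1), this gives P2) for $\tau<2^j\le\tau'$. The other values of $j$ are covered as in Lemma 4.2. Property P1) holds because $(\log n)^{2/p}\le C(\log\tau)^2$.

So $v^\theta$ is sufficient with a constant independent of $n$. Then (4.5) gives $L_n(\theta)\le(\|v\|^2+o(1))(\log n)^{2/p}$. □

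## V. Conclusions

For a finite set of linear plants, the conflict between learning and control reduces to the design of an open-loop signal. Finding the right hypothesis and recovering from unstable loops cost only a bounded amount. The growth of the loss comes entirely from the energy needed to keep excluding plants that imitate the true one in closed loop.

The dichotomy of [1] between bounded and logarithmic loss persists when information grows at most quadratically with the size of a perturbation. For Gaussian noise the coefficient is an $H_\infty$ quantity, approached by long sinusoidal bursts. Lighter tails produce every intermediate order $(\log n)^\alpha$, $0<\alpha<1$, and the best coefficient then depends on whether the horizon is known.

Our results assume a finite parameter set, known initial conditions, and a known noise density for each model. We have not tried to control how the additive constant in (4.5) depends on the number of models.
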